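# What to Forget: The Statistical and Computational Price of Unknown Preference Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-stationary preference optimization discounts every old comparison, because the learner does not know which preferences have changed. We determine how much this ignorance has to cost. For log-linear policies under a Dynamic Bradley–Terry model, we refine the variation budget into a *drift spectrum*, which records how much drift remains after the best few directions are removed. We find the minimax regret for every spectrum, up to logarithmic factors, and give a polynomial-time algorithm that learns what to forget with no knowledge of the drift. Its regret has an additional term. Under the bipartite planted clique conjecture, this term is necessary for every spectrum of bounded total drift. With $d$ parameters, $T$ comparisons and a unit of drift along one unknown direction, fixed discounting costs at least $d^{2/3}T^{1/3}$, the minimax regret is $d+T^{1/3}$, and the optimal polynomial-time regret is $d+T^{1/3}+d^{3/8}T^{1/4}$.

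## 1 Introduction

Direct Preference Optimization (DPO) fits a policy to pairwise comparisons (Rafailov et al., 2023). When comparisons are collected over a long period, some of them express opinions that are no longer held. Son et al. (2025) address this with NS-DPO, which discounts each comparison exponentially in its age.

A change of opinion on one topic leaves most other preferences intact, yet NS-DPO discounts the evidence for all of them. Son et al. describe this as the price of not knowing which preferences change (Section 3 and Appendix B of their paper). It is not obvious that the price can be avoided. Each change may be too small to detect, different directions may move at different speeds, and the logistic link mixes moving directions with stable ones.

In this work we compute the price. Most of it can be avoided efficiently. A further part can be avoided with unlimited computation, but avoiding it efficiently would detect planted bicliques. Table 1 shows the simplest case.

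| Learner | Cumulative regret | At $T=d^3$ |
|---|---|---|
| NS-DPO, any weights fixed in advance | at least $d^{2/3}T^{1/3}$ | $d^{5/3}$ |
| Best polynomial-time learner | $d+T^{1/3}+d^{3/8}T^{1/4}$ | $d^{9/8}$ |
| Best unrestricted learner | $d+T^{1/3}$ | $d$ |
| Best learner told the direction | $d+T^{1/3}$ | $d$ |

*Table 1. Worst-case regret for unit total drift along one direction, up to logarithms. The lower bound in the second row is conditional.*

**Related work.** Discounted estimation is standard in non-stationary bandits (Russac et al., 2019). Baby and Wang (2019, 2021) established the $T^{1/3}$ rate for paths of bounded variation, and Zhang et al. (2025), Wang et al. (2026) and Li et al. (2026) improved its dependence on dimension. After rescaling the features, the sharp rate of Li et al. corresponds to $d+(d^2TB^2)^{1/3}$ for total drift $B$. This rate charges for all $d$ directions even if only one moves.

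Several works exploit partial stability. Lazzaretto et al. (2026) estimate an invariant subspace from historical bandit data, assuming that features are uncorrelated across the stable and moving subspaces. Khosravi and Huo (2026) study piecewise-stationary low-rank bandits. Gangadharaiah and Narayanaswamy (2026) propose a selective forgetting method for partial preference drift. To our knowledge, no earlier work determines the optimal efficient regret under a variation budget with unknown drift directions.

Our algorithm borrows statistically triggered restarts from Baby and Wang (2019), growing subspaces from lifelong learning (Balcan et al., 2015), and split-sample second moments from meta-learning (Kong et al., 2020). Our hardness proof follows the planted clique reductions of Berthet and Rigollet (2013), Ma and Wu (2015) and Hajek et al. (2015). Assos et al. (2026) use hypergraphic planted clique for a different problem, tracking a small set of experts.

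**Main contributions.** We propose Selective-Forgetting DPO (SF-DPO), a polynomial-time algorithm whose regret adapts to the entire drift spectrum (Theorem 1). We prove a matching conditional lower bound for every spectrum of total drift at most one (Theorem 3). These are the main results. For comparison, we use standard covering and testing arguments to find the unrestricted minimax rates and a lower bound for NS-DPO (Theorem 2).

## 2 Preliminaries

**Policy Class and Objective.** Prompts $x$ have a fixed distribution, responses $a$ lie in a finite set, and $\phi(x,a)\in\mathbb R^d$ is a known feature map. The reward at time $t$ is $\phi(x,a)^\top\theta_t^*$, where the path $\theta_1^*,\dots,\theta_T^*\in\Theta$ is unknown and fixed in advance. For $\tau>0$, the objective

$$\mathcal J_t(\pi)=\mathbb E_x\Big[\mathbb E_{a\sim\pi(\cdot|x)}\phi(x,a)^\top\theta_t^*-\tau\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big)\Big]$$

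is maximized by $\pi_{\theta_t^*}$, where $\pi_\theta(a|x)\propto\pi_{\rm ref}(a|x)\exp(\phi(x,a)^\top\theta/\tau)$.

**Dynamic Bradley–Terry Model.** Independently at each time step, we observe a prompt $x_t$, two independent responses $a_t,a_t'\sim\pi_{\rm ref}(\cdot|x_t)$, and a label $o_t\sim\mathrm{Ber}(\sigma(z_t^\top\theta_t^*))$. Here $z_t=\phi(x_t,a_t)-\phi(x_t,a_t')$ and $\sigma$ is the logistic function.

**Non-Stationary DPO.** The DPO loss of a comparison is

$$\mathcal L_t(\theta)=\log(1+e^{z_t^\top\theta})-o_tz_t^\top\theta .$$

At time $t$, NS-DPO minimizes $\sum_{s<t}\gamma^{t-1-s}\mathcal L_s(\theta)$ plus a ridge penalty, with discount $\gamma\in(0,1)$.

## 3 Learning Which Preferences Drift

We define the **drift spectrum** of a path by

$$B_k=\min_{\dim U<k}\ \sum_{t<T}\operatorname{dist}(\theta_{t+1}^*-\theta_t^*,\,U),\qquad k\ge1,$$

where $U$ ranges over linear subspaces. Thus $B_1$ is the total variation that Son et al. bound. If only $k$ directions move, then $B_{k+1}=0$. A decaying spectrum describes a few fast directions and many slow ones.

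SF-DPO keeps nested subspaces $\mathbb R^d=V_0\supseteq V_1\supseteq\dots\supseteq V_{J+1}=\{0\}$, with $V_j=\{0\}$ initially for $j\ge1$. Let $P_j$ be the orthogonal projector onto $V_j$. *Layer* $j$ takes gradient steps in the range of $W_j=P_j-P_{j+1}$. Higher layers have smaller capacity, so they can afford to forget more often. A direction is promoted when the gradient has repeatedly had a nonzero mean along it.

**Parameters.** We first describe a base learner with a parameter $\Lambda\ge1$. For a sufficiently large constant $C_0$, set

$$L=C_0\log T,\quad \epsilon=L^{-2},\quad \rho=L^5,\quad K=L^{10},\quad J=\lfloor\log_\rho d\rfloor,$$

$$r_j=d\rho^{-j},\qquad \lambda_j=\max\{\Lambda/r_j,\ K^2d\}\qquad(0\le j\le J+1).$$

Let $h_j$ be the least power of two that is at least $\max\{1,K^2dT/\lambda_j^2\}$.

**Rounds and Gradients.** Group the time steps into $n=\lfloor T/q\rfloor$ rounds of $q=5+4\lfloor\log_2T\rfloor$ steps, and output $\pi_{\rm ref}$ on leftover steps. In the rest of this section and in Appendix B, $t$ indexes rounds. Each round supplies one *training* comparison, whose loss we denote by $\mathcal L_t$. It also supplies four *held-out* comparisons for each length $1,2,4,\dots\le T$.

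The learner has a state $w_t\in\mathbb R^d$, initially zero. Throughout round $t$ it outputs $\pi_{\hat\theta_t}$, where $\hat\theta_t$ is the Euclidean projection of $w_t$ onto $\Theta$. The *corrected gradient* of a loss $\mathcal L$ is $\nabla\mathcal L(\hat\theta_t)+w_t-\hat\theta_t$, the normal map of Robinson (1992).

For a dyadic interval $I$ of rounds and $c\in\{1,2,3,4\}$, let $Y_I^c$ be $|I|^{-1/2}$ times the sum, over $I$, of the corrected gradients of the $c$-th held-out comparison for length $|I|$. For any interval $I$ on which the subspaces are constant, let

$$X_{j,I}=|I|^{-1/2}\sum_{t\in I}\Big[\operatorname{clip}_{\sqrt{r_j|I|}}\big(P_j\nabla\mathcal L_t(\hat\theta_t)\big)+P_j(w_t-\hat\theta_t)\Big],$$

where $\operatorname{clip}_c(y)=y\min\{1,c/\|y\|\}$.

**Selective-Forgetting DPO.** Each layer divides time into *episodes*, and each episode into *batches*. In layer $j$, the nominal batch lengths within an episode are

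$$\ell_1=\lceil r_j/\epsilon^2\rceil,\qquad \ell_{b+1}=\lceil(1+\epsilon^2)\ell_b\rceil .$$

A new episode returns to short batches, which is how the layer forgets. Matrices $\hat C_1,\dots,\hat C_J$ start at zero. At the end of each round the learner does the following.

1. **Record.** Consider each dyadic interval $I$ that ends now and lies in the current episode of layer 0. For $1\le i\le J$, record $I$ at level $i$ if at least one of the following holds:
   - (R1) $|I|=h_i$;
   - (R2) $\|X_{j,I}\|>2L\sqrt{r_j}$ for some $j<i$;
   - (R3) $\langle Y_I^1,Y_I^2\rangle>L^3\big(\Lambda/\lambda_i+\sqrt d\,(1+d/|I|)\big)$.

   Recording adds the symmetric part of $Y_I^3(Y_I^4)^\top$ to $\hat C_i$.

2. **Track.** For $j=0,\dots,J$, if the current batch $I$ of layer $j$ has reached its nominal length, subtract $\epsilon|I|^{-1/2}W_jX_{j,I}$ from the state and end the batch. Layer $j$ raises an *alarm* if $\|X_{j,I'}\|>K\sqrt{r_j}$ for some interval $I'$ of its current episode. Its episode and current batch end if it raises an alarm or if a batch of layer $j-1$ has just ended.

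3. **Promote.** For $i=J,\dots,1$, while some unit vector $u\perp V_i$ has $u^\top\hat C_iu>\lambda_i$, add a maximizing $u$ to $V_1,\dots,V_i$. If anything was added, reset the state to zero and end all episodes.

SF-DPO runs this learner for $\Lambda=1,2,4,\dots\le2T$ and averages the output parameters by exponential weights on the DPO loss (Lemma 2).

## 4 Theoretical Analysis of Selective Forgetting

**Performance Measure.** A learner produces $\hat\pi_t$ from the comparisons before time step $t$. We study

$$\mathrm{Reg}=\sum_{t=1}^T\mathbb E\big[\mathcal J_t(\pi_{\theta_t^*})-\mathcal J_t(\hat\pi_t)\big].$$

The data remain offline, and $\mathrm{Reg}/T$ is the offline regret when the present is a uniformly random time step.

**Remark 1.** Some averaging is necessary. The two paths that equal $0$ before time $T$ and $\pm v$ at time $T$ give the learner identical data. In the tabular instance below, one of them therefore forces regret of order $\|v\|^2$ at time $T$. In particular, the vanishing bound stated in Theorem 2 of Son et al. (2025) cannot hold at a prescribed time under a variation budget alone. We do not use that theorem.

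**Assumption 1** (Boundedness). $\Theta$ is a closed convex subset of the unit ball containing $0$. Every feature difference $z$ satisfies $\|z\|^2\le d$ and $|z^\top\theta|\le D$ for all $\theta\in\Theta$.

**Assumption 2** (Feature Coverage). $\kappa^{-1}\mathbf I\preceq\mathbb E[z_tz_t^\top]\preceq\mathbf I$.

The learner need not know the feature distribution. We assume $T\ge\max\{d,2\}$. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $D,\kappa,\tau$, and tildes also hide fixed powers of $\log T$. Running time counts arithmetic operations, eigendecompositions and projections onto $\Theta$.

All lower bounds use the **tabular instance**. It has $d$ equally likely prompts, responses $a\in\{0,1\}$, uniform $\pi_{\rm ref}$, features $\phi(i,a)=a\sqrt d\,\mathbf e_i$, and $\Theta=[-d^{-1/2},d^{-1/2}]^d$. It satisfies both assumptions with $D=1$ and $\kappa=2$.

### 4.1 Theoretical Results

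For $b_1\ge\dots\ge b_d\ge0$, let $\mathcal C(b)$ be the set of paths with $B_k\le b_k$ for all $k\le d$. Define

$$
\begin{aligned}
R_{\rm or}(b)&=d+\max_{k\le d}\,(k^2Tb_k^2)^{1/3},\\
R_{\rm st}(b)&=R_{\rm or}(b)+\underbrace{\max_{k\le d}\,\min\{dk,\ (d^2Tb_k^2)^{1/3}\}}_{\text{statistical price}},\\
R_{\rm poly}(b)&=R_{\rm st}(b)+\underbrace{d^{3/8}\max_{k\le\sqrt d}\,(k^2Tb_k^2)^{1/4}}_{\text{computational price}}.
\end{aligned}
$$

**Efficient Regret Bound.** The first result holds for every path.

**Theorem 1** (Regret of SF-DPO). *Under Assumptions 1 and 2, SF-DPO runs in time polynomial in $d$ and $T$. On every path, with drift spectrum $B=(B_1,\dots,B_d)$,*

$$\mathrm{Reg}=\tilde O\big(R_{\rm poly}(B)+dB_1\big).$$

*In particular, its regret on $\mathcal C(b)$ is $\tilde O(R_{\rm poly}(b))$ whenever $b_1\le1$.*

**Statistical Limits.** An *oracle learner* is given subspaces $U_k$ with $\dim U_k<k$ that witness $B_k\le b_k$.

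**Theorem 2** (Minimax regret). *For every $b$, the minimax regret over $\mathcal C(b)$ is*

1. *$\tilde\Theta(\min\{T,R_{\rm or}(b)\})$ for oracle learners;*
2. *$\tilde\Theta(\min\{T,R_{\rm st}(b)\})$ for ordinary learners with unlimited computation.*

*The upper bounds hold under Assumptions 1 and 2, and the lower bounds hold on the tabular instance. On that instance, NS-DPO with any nonnegative weights fixed in advance has regret $\gtrsim\min\{T,d+(d^2Tb_1^2)^{1/3}\}$ on some path with $B_1\le b_1$ and $B_2=0$. The weights may depend on $b$ and on the current time.*

**Computational Limit.** We use the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

**Conjecture BPC.** *Let $d$ and $N$ be polynomially related, $\alpha=o(\sqrt d)$ and $\beta=o(\sqrt N)$. No randomized polynomial-time test distinguishes, with total error tending to zero, a uniformly random $d\times N$ binary matrix from one in which a uniformly random $\alpha\times\beta$ submatrix has been set to one.*

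**Theorem 3** (Optimality in polynomial time). *Assume BPC. Let $T=T(d)$ and $b=b(d)$ be computable in time polynomial in $d$, with $d\le T\le d^{O(1)}$ and $b_1\le1$. On the tabular instance, no polynomial-time learner, even one given $b$, satisfies*

$$\sup_{\mathcal C(b)}\mathrm{Reg}=o\big(R_{\rm poly}(b)/\log^4T\big).$$

The following calculation explains the exponent $3/8$. Divide time into $N$ blocks, and call the duration of a change times its squared size its *energy*. A single change is invisible below energy $\sqrt d$. A shared direction is invisible to a spectral test below total energy $\sqrt{dN}$. So $\sqrt N$ changes can hide in each of $k$ directions, using total drift $kNd^{1/4}/\sqrt T$. Setting this equal to $b_k$ gives hidden energy $k\sqrt{dN}=d^{3/8}(k^2Tb_k^2)^{1/4}$.

**Corollary 1** (Oracle rate over long horizons). *SF-DPO has regret $\tilde O(R_{\rm or}(B)+d^2+dB_1)$. Under stationary preferences its regret is $\tilde O(d)$.*

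*Proof.* The statistical price is at most $d^2$. The computational price is at most $d^{3/8}R_{\rm or}^{3/4}\le d^{3/2}+R_{\rm or}$. Both vanish when $B=0$. ∎

## 5 Conclusion

A learner can keep its stable preferences without being told which ones they are. Over long horizons, SF-DPO matches a learner that knows the drift directions, up to logarithms and additive terms. Over intermediate horizons, BPC implies a polynomial gap between what the data permit and what efficient algorithms achieve, and SF-DPO attains the efficient limit.

The algorithm is designed to establish these rates. Its logarithmic factors are very large, its constants are exponential in the reward range, and we make no empirical claims. The computational characterization covers bounded total drift. For growing budgets, we leave open the exact polynomial-time rate and whether the term $dB_1$ is needed.

## References

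- Assos, A., Brahmbhatt, A., and Hazan, E. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.
- Baby, D. and Wang, Y.-X. Online forecasting of total-variation-bounded sequences. NeurIPS, 2019.
- Baby, D. and Wang, Y.-X. Optimal dynamic regret in exp-concave online learning. COLT, 2021.
- Balcan, M.-F., Blum, A., and Vempala, S. Efficient representations for lifelong learning and autoencoding. COLT, 2015.
- Berthet, Q. and Rigollet, P. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.
- Brennan, M. and Bresler, G. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020. arXiv:2005.08099.
- Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Gangadharaiah, R. and Narayanaswamy, B. PEARL: Prediction error-adaptive regularized learning for selective forgetting under partial preference drift. arXiv:2611.05842, 2026.
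- Hajek, B., Wu, Y., and Xu, J. Computational lower bounds for community detection on random graphs. COLT, 2015.
- Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- Khosravi, H. and Huo, X. Catching a moving subspace: Low-rank bandits beyond stationarity. arXiv:2605.20269, 2026.
- Kong, W., Somani, R., Song, Z., Kakade, S., and Oh, S. Meta-learning for mixed linear regression. ICML, 2020.
- Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 1970.
- Lazzaretto, M., Peters, J., and Pfister, N. Invariance-based dynamic regret minimization. arXiv:2603.03843, 2026.
- Li, Y., Wu, W., Zhang, H., et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
- Ma, Z. and Wu, Y. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.
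- Rafailov, R., Sharma, A., Mitchell, E., et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.
- Robinson, S. M. Normal maps induced by linear transformations. *Mathematics of Operations Research*, 1992.
- Russac, Y., Vernade, C., and Cappé, O. Weighted linear bandits for non-stationary environments. NeurIPS, 2019.
- Son, S., Bankes, W., Chowdhury, S. R., Paige, B., and Bogunovic, I. Right now, wrong then: Non-stationary direct preference optimization under preference drift. ICML, 2025. arXiv:2407.18676.
- Tropp, J. A. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 2011.
- Wang, Y.-H., Zhao, P., and Zhou, Z.-H. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
- Zhang, Y.-J., Zhao, P., and Sugiyama, M. Non-stationary online learning for curved losses: Improved dynamic regret via mixability. ICML, 2025.

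## Appendix Contents

Appendix A collects the basic inequalities. Appendices B, C and D prove Theorems 1, 2 and 3, respectively.

## A Basic Inequalities

The expected loss is minimized at $\theta_t^*$, where its gradient vanishes. With $c_0=\dot\sigma(D)/\kappa$, the assumptions give

$$c_0\mathbf I\preceq\nabla^2\,\mathbb E\mathcal L_t(\theta)\preceq\tfrac14\mathbf I\qquad(\theta\in\Theta).\tag{1}$$

**Lemma 1** (Regret and estimation error). *For every policy, $\mathcal J_t(\pi_{\theta_t^*})-\mathcal J_t(\pi)=\tau\,\mathbb E_x\mathrm{KL}(\pi\|\pi_{\theta_t^*})$. For $\pi=\pi_\theta$ with $\theta\in\Theta$, this is $\lesssim\|\theta-\theta_t^*\|^2$.*

*Proof.* Substituting the formula for $\pi_{\theta_t^*}$ gives the identity. By Taylor's theorem for the log-partition function, the divergence at $x$ is $(2\tau^2)^{-1}$ times the variance of $\phi(x,a)^\top(\theta-\theta_t^*)$ under an intermediate policy. That policy has density at most $e^{D/\tau}$ relative to $\pi_{\rm ref}$. The variance under $\pi_{\rm ref}$, averaged over $x$, is $\frac12\mathbb E(z^\top(\theta-\theta_t^*))^2\le\frac12\|\theta-\theta_t^*\|^2$. ∎

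**Lemma 2** (Aggregation). *Given $N$ predictable sequences $\theta_t^1,\dots,\theta_t^N\in\Theta$, let $\bar\theta_t$ be their average with weights proportional to $\exp(-e^{-D}\sum_{s<t}\mathcal L_s(\theta_s^u))$. Then*

$$\mathbb E\sum_t\|\bar\theta_t-\theta_t^*\|^2\lesssim\min_u\mathbb E\sum_t\|\theta_t^u-\theta_t^*\|^2+\log N .$$

*Proof.* The loss is $e^{-D}$-exp-concave on $\Theta$. So the cumulative loss of $\bar\theta_t$ exceeds that of each sequence by at most $e^D\log N$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Take expectations and apply (1). ∎

**Lemma 3** (Partition). *A sequence with variation at most $v$ in a seminorm can be divided into at most $p$ intervals, on each of which it stays within $v/p$ of its first value.*

*Proof.* Start a new interval whenever that distance exceeds $v/p$. Each new start uses more than $v/p$ of the variation. ∎

**Lemma 4** (Concentration; Tropp, 2011). *Let $Z_u$ be symmetric $p\times p$ martingale differences with $\|Z_u\|\le M$. With probability at least $1-2pe^{-x}$, for all $N$,*

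$$\pm\sum_{u\le N}Z_u\preceq M^{-1}\sum_{u\le N}\mathbb E_{u-1}Z_u^2+Mx\,\mathbf I .$$

This is Ville's inequality for Tropp's supermartingale $\operatorname{tr}\exp(\pm M^{-1}\sum Z_u-M^{-2}\sum\mathbb E_{u-1}Z_u^2)$. For vector differences with $\|\zeta_u\|\le M$, symmetric dilation gives $\|\sum\zeta_u\|\le M^{-1}\sum\mathbb E_{u-1}\|\zeta_u\|^2+Mx$, with $p=d+1$.

For an orthogonal projector $P$ and a subspace $U$, identified with a matrix of orthonormal basis vectors, define

$$F(P,U)=PU(U^\top PU+T^{-4}\mathbf I)^{-1}U^\top P .$$

The formula for ridge regression gives

$$y^\top\big(P-F(P,U)\big)y=\min_{u\in U}\big\{\|P(y-u)\|^2+T^{-4}\|u\|^2\big\}.\tag{2}$$

The next lemma handles subspaces that are learned while they are in use. It combines triangular truncation (Kwapień and Pełczyński, 1970) with a log-determinant potential (Hazan et al., 2007).

**Lemma 5** (Shrinking projections). *Let $\Pi_1\succeq\dots\succeq\Pi_N$ be orthogonal projectors, $N\le2T$, and suppose $\sum_{s\le u}\Pi_u\mu_s\mu_s^\top\Pi_u\preceq\lambda\mathbf I$ for every $u$. Then every subspace $U$ satisfies*

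$$\sum_s\mu_s^\top F(\Pi_s,U)\mu_s\lesssim\lambda\,(\dim U)\log^3T .$$

*Proof.* Let $H$ have columns $\Pi_s\mu_s=\sum_{u\ge s}(\Pi_u-\Pi_{u+1})\mu_s$, where $\Pi_{N+1}=0$. The pairs $u\ge s$ split into the diagonal and one rectangle for each dyadic block, with $u$ in its right half and $s$ in its left half. By hypothesis, each rectangle or diagonal entry contributes a matrix of norm at most $\sqrt\lambda$. Rectangles of the same size have disjoint columns and orthogonal ranges, as do the diagonal entries. Hence $\|H\|\le(1+\lceil\log_2N\rceil)\sqrt\lambda$.

Put $y_s=U^\top\Pi_s\mu_s$ and $\Gamma_s=U^\top\Pi_sU+T^{-4}\mathbf I$. The matrices $\Gamma_s$ decrease. Since $\Pi_u\Pi_s=\Pi_s$ for $s\ge u$, we have $\sum_{s\ge u}y_sy_s^\top\preceq\|H\|^2\Gamma_u$. With $\Gamma_0^{-1}=0$, summation by parts gives

$$\sum_sy_s^\top\Gamma_s^{-1}y_s=\sum_u\operatorname{tr}\Big[(\Gamma_u^{-1}-\Gamma_{u-1}^{-1})\sum_{s\ge u}y_sy_s^\top\Big]\le\|H\|^2\sum_u\operatorname{tr}(\mathbf I-\Gamma_{u-1}^{-1}\Gamma_u).$$

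Because $1-x\le-\log x$, the last sum is at most $\dim U+\log(\det\Gamma_1/\det\Gamma_N)\lesssim(\dim U)\log T$. ∎

## B Regret Bound of SF-DPO

Write $R=R_{\rm poly}(B)+dB_1$ and fix a base learner with $\Lambda\ge K^{18}R$. Let $\theta_t^*$ now denote the parameter of the training comparison in round $t$. Define

$$e_t=w_t-\theta_t^*,\qquad\mathcal E(I)=\sum_{t\in I}\|e_t\|^2 .$$

**Proposition 1.** *With probability at least $1-1/T$, we have $\mathcal E([n])\le\Lambda/K$.*

Hidden constants, and constants written $C$, do not depend on $C_0$. We may therefore take $L$ larger than any of them and larger than any fixed multiple of $\log T$.

### B.1 Mean Gradients and Concentration

Let $m_t$ be the conditional mean of the corrected training gradient. Put $p=\hat\theta_t-\theta_t^*$ and $y=w_t-\hat\theta_t$. Then $e_t=p+y$, and $\langle p,y\rangle\ge0$ because $\hat\theta_t$ is a projection. By (1), $m_t=Hp+y$ for some $c_0\mathbf I\preceq H\preceq\mathbf I/4$. Therefore

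$$\langle m_t,e_t\rangle\ge\tfrac12p^\top Hp+\tfrac12\|y\|^2\ge\tfrac{c_0}4\|e_t\|^2,\qquad\|m_t\|\le2\|e_t\|,\qquad\|m_t-w_t\|\le\tfrac32.\tag{3}$$

Let $\delta_t$ be $1/T$ plus the diameter of the true parameters within round $t$. Then $\delta_t\le3$ and $\sum_t\delta_t\le1+B_1\le R/d$. Set

$$\mu_I=|I|^{-1/2}\sum_{t\in I}m_t,\qquad\nu_I=|I|^{-1/2}\sum_{t\in I}\delta_t .$$

Cauchy–Schwarz gives $\|\mu_I\|^2\le4\mathcal E(I)$. Summing over dyadic intervals and using $\lambda_i\ge\Lambda/d$, we get

$$\sum_{I\subseteq[t]}\|\mu_I\|^2\le L\,\mathcal E([t]),\qquad\sum_I\nu_I^2\le L(1+B_1)\le L\lambda_i/K^2.\tag{4}$$

We apply Lemma 4 a total of $O(T^3)$ times, always with $x=L/10$. For large $C_0$ each application fails with probability at most $T^{-20}$, and all succeed with probability at least $1-1/T$. We work on this event.

**Training statistics.** Whenever $X_{j,I}$ is defined and $\dim V_j\le r_j$ on $I$,

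$$\|X_{j,I}-P_j\mu_I\|\le L\sqrt{r_j}.\tag{5}$$

To see this, fix $I$ and $j$. In each round use the current projector, which is predictable, replacing it by zero if its rank exceeds $r_j$. The projected gradient has conditional second moment at most $r_j$. Clipping at $c=\sqrt{r_j|I|}$ creates total bias at most $|I|r_j/c=c$. Lemma 4 with $M=2c$ bounds the centered sum by $c/2+cL/5$.

**Held-out statistics.** The comparisons in $Y_I^c$ are not used before $I$ ends, so they are independent of the states during $I$. Given those states, write $Y_I^c=\mu_I^c+\xi_I^c$. The $\xi_I^c$ are independent and centered, with covariance at most $\mathbf I$. By (1), $\|\mu_I^c-\mu_I\|\le\nu_I-1/T$.

Each centered gradient has norm at most $2\sqrt d$. Apply Lemma 4 to the unnormalized sums, with $M=2\sqrt{d|I|}$ and $M=2\sqrt{|I|+d}$ respectively. For any unit vector $u$ independent of $\xi_I^c$, this gives

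$$\|\xi_I^c\|\le L\sqrt d,\qquad|\langle\xi_I^c,u\rangle|\le L\sqrt{1+d/|I|}.$$

Using the second bound for $\langle\xi_I^1,\mu_I^2\rangle$, $\langle\xi_I^2,\mu_I^1\rangle$ and $\langle\xi_I^1,\xi_I^2\rangle$ yields

$$\big|\langle Y_I^1,Y_I^2\rangle-\|\mu_I\|^2\big|\le\tfrac12\|\mu_I\|^2+C\nu_I^2+CL^2\sqrt d\,(1+d/|I|).\tag{6}$$

**Recorded matrices.** For $c=3,4$, set $\xi_I^c$ to zero when its norm exceeds $L\sqrt d$, and recenter. Call the results $\xi,\xi'$. They are independent and centered, with covariance at most $\mathbf I$ and norm at most $2L\sqrt d$. Recentering shifts them by at most $\sqrt{dT^{-20}}\le1/T$. On our event, therefore, $Y_I^3=a+\xi$ and $Y_I^4=a'+\xi'$, where $a,a'$ are determined by the states and lie within $\nu_I$ of $\mu_I$.

Fix a level $i$. If $I$ is recorded at level $i$ and $\|\mu_I\|\le3K\sqrt d$, let $Z_I$ be the symmetric part of $a\xi'^\top+\xi a'^\top+\xi\xi'^\top$. Otherwise let $Z_I=0$.

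Order the dyadic intervals by right endpoint. Reveal their third and fourth held-out comparisons in that order, after revealing all other data. The states during $I$ and the decision to record $I$ are known before those comparisons of $I$ are revealed. Thus the $Z_I$ are martingale differences. They satisfy $\|Z_I\|\lesssim L\lambda_i/K$ and

$$\mathbb E[Z_I^2\mid\text{past}]\preceq C\big[d\,\mu_I\mu_I^\top+(\|\mu_I\|^2+d\nu_I^2+d)\mathbf I\big].\tag{7}$$

Here we used $(A+A^\top)^2\preceq2(AA^\top+A^\top A)$. Our event includes the conclusion of Lemma 4 for this sequence with $M=\lambda_i/L^2$.

### B.2 Invariants

Let $n_*$ be the first round $t$ with $\mathcal E([t])>\Lambda/K$, or $n$ if there is none. Let $C_i$ be the running sum of $\mu_I\mu_I^\top$ over intervals recorded at level $i$. Write $\bar P_j=\mathbf I-P_j$.

**Lemma 6.** *The following hold in every round $t\le n_*$.*

1. *$\dim V_j\le r_j$, $\|e_t\|^2\le L$ and $\mathcal E([t])\le2\Lambda/K$.*
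2. *Every interval $I\subseteq[t]$ inside an episode of layer $j$ has $\|P_j\mu_I\|\le3K\sqrt{r_j}$.*
3. *After the round, $\bar P_iC_i\bar P_i\preceq3\lambda_i\mathbf I$, and level $i$ has made at most $3L\mathcal E([t])/\lambda_i$ promotions.*

*Proof.* The dimension bounds hold initially. Suppose they hold through round $t$.

The vector $W_jw$ is constant within a batch of layer $j$. By (3) and (5), a step of that layer replaces it by $(1-\epsilon)W_jw+\epsilon y$ with $\|y\|\le3/2+L\epsilon\le2$. Promotions reset it to zero. Hence $\|W_jw\|\le2$, so $\|e_t\|^2\le8(J+1)+2\le L$. The definition of $n_*$ then gives $\mathcal E([t])\le\Lambda/K+L\le2\Lambda/K$.

For part 2, remove the last round of $I$. The remaining interval raised no alarm, so (3) and (5) give $\|P_j\mu_I\|\le(K+L)\sqrt{r_j}+2\sqrt L\le3K\sqrt{r_j}$. Taking $j=0$, every recorded interval has $\|\mu_I\|\le3K\sqrt d$.

Next we count the intervals recorded at level $i$. Rule (R1) records at most $\lambda_i^2/(K^2d)$. By (5), rule (R2) implies $\|\mu_I\|^2\ge L^2r_i$. By (6), rule (R3) implies $\|\mu_I\|^2+\nu_I^2\gtrsim L^3\Lambda/\lambda_i$. By (4), each of these two rules records $O(\lambda_i)$ intervals. Since $\lambda_i\ge K^2d$, the total is $O(\lambda_i^2/(K^2d))$.

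Also $\operatorname{tr}C_i\le L\Lambda\le Ld\lambda_i$. The sum of (7) over recorded intervals is therefore at most $C(dC_i+L\lambda_i^2K^{-2}\mathbf I)$. Lemma 4 gives

$$\pm\sum Z_I\preceq\tfrac14C_i+\tfrac14\lambda_i\mathbf I .$$

The symmetric part of $aa'^\top$ differs from $\mu_I\mu_I^\top$ by at most $\frac14\mu_I\mu_I^\top+C\nu_I^2\mathbf I$ in the semidefinite order. With (4), this gives

$$\pm(\hat C_i-C_i)\preceq\tfrac12C_i+\tfrac12\lambda_i\mathbf I .$$

The stopping rule for promotions now implies $\bar P_iC_i\bar P_i\preceq3\lambda_i\mathbf I$. The vectors promoted at level $i$ are orthonormal. Each had $u^\top C_iu\ge\lambda_i/3$ when promoted, and $C_i$ only grows. Their number is thus at most $3\operatorname{tr}C_i/\lambda_i\le3L\mathcal E([t])/\lambda_i\le r_i/2$. Summing over $i\ge j$ gives $\dim V_j\le r_j$ in the next round. ∎

From now on, truncate all episodes and batches at $n_*$, and write $\mathcal E=\mathcal E([n_*])$. Let $n_j$ count the episodes of layer $j$.

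An episode has at most $2+2\epsilon^{-2}\log T\le\rho/2$ batches. By (5), an episode $S$ of layer $j$ that ends in an alarm has $\mathcal E(S)\gtrsim K^2r_j$. Thus $r_jn_j\le C\mathcal E/K^2+\frac12r_{j-1}n_{j-1}$ for $j\ge1$. An episode of layer 0 ends only at an alarm or a promotion, and Lemma 6 bounds the number of promotions by $3L^2\mathcal E/(K^2d)$. Consequently

$$r_jn_j\lesssim\Omega:=d+L^2\mathcal E/K^2\qquad(0\le j\le J).\tag{8}$$

### B.3 Bound Decomposition

For $1\le i\le J+1$, set

$$k_i=\lfloor K^2R/\lambda_i\rfloor,\qquad v_i=B_{k_i+1}+2/T,$$

noting that $B_k=0$ for $k>d$. Let $U_i$ be the sum, over $i'\ge i$, of subspaces attaining $B_{k_{i'}+1}$. These subspaces decrease, and $\dim U_i\le Lk_i$. Since $\lambda_{J+1}>\Lambda$, we have $U_{J+1}=\{0\}$. The next lemma is where the three parts of the rate enter.

**Lemma 7.** *For $1\le i\le J+1$, we have $r_{i-1}^2Tv_i^2\lesssim\rho^2\Lambda^2R$. For $1\le i\le J$ with $h_i>1$,*

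$$\big(h_i(\Lambda/\lambda_i+\sqrt d)\big)^{1/2}\,v_{i+1}\lesssim\rho\sqrt{\Lambda R}.$$

*Proof.* The summand $2/T$ satisfies both bounds, because $d\le R$ and $h_i\le T$. For the other summand, put $y_k=k\sqrt T B_k$. The definition of $R_{\rm or}$ gives $y_k\le R^{3/2}$.

For the first claim take $k=k_i+1$. If $\lambda_i=\Lambda/r_i$, then $r_{i-1}\le\rho k\Lambda/R$, and the bound on $y_k$ suffices. If $\lambda_i=K^2d$, then $dk>R$, and the definition of $R_{\rm st}$ forces $d^2TB_k^2\le R^3$.

For the second claim take $k=k_{i+1}+1>K^2R/(\rho\lambda_i)$. Since $h_i\le2K^2dT/\lambda_i^2$,

$$\sqrt{h_i}\,B_k\le\rho\sqrt d\,y_k/R .$$

Multiplying by $\sqrt{\Lambda/\lambda_i}\le\sqrt{\Lambda/d}$ gives at most $\rho\sqrt{\Lambda R}$. It remains to show $d^{3/4}y_k\lesssim R^2$. For $k\le\sqrt d$ this is the definition of $R_{\rm poly}$. For $k>\sqrt d$, the bound $k\le R/d+1\le2R/d$ gives $d^{3/4}\le\sqrt{2R}$, and $y_k\le R^{3/2}$ finishes the proof. ∎

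Using the subspaces in force in each round, define for $j<i$

$$Q_{j,i}=\bar P_{j+1}-F(\bar P_{j+1},U_i)\quad(i\le J+1),\qquad A_{j,i}=Q_{j,i+1}-Q_{j,i}\quad(i\le J).$$

By (2), we have $0\preceq Q_{j,i}\preceq Q_{j,i+1}\preceq Q_{j,J+1}=\bar P_{j+1}$. Hence

$$0\preceq A_{j,i}\preceq Q_{j,i+1},\qquad A_{j,i}\preceq F(\bar P_{j+1},U_i).\tag{9}$$

All these matrices annihilate $V_{j+1}$. Write $\|y\|_Q=(y^\top Qy)^{1/2}$. Equation (2) gives $\|y\|_{Q_{j,i}}\le\operatorname{dist}(y,U_i)+T^{-2}\|y\|$ in every round. Passing from time steps to rounds cannot increase variation, so

$$\sum_t\|\theta_{t+1}^*-\theta_t^*\|_{Q_{j,i}}\le v_i.\tag{10}$$

Finally, $\sum_jW_j=\mathbf I$ and $W_j\bar P_{j+1}=W_j$. By (3),

$$\mathcal E\lesssim\sum_{j=0}^J\underbrace{\sum_t\langle W_jm_t,Q_{j,j+1}e_t\rangle}_{\xi_j^{\rm track}}+\sum_{0\le j<i\le J}\underbrace{\sum_t\langle W_jm_t,A_{j,i}e_t\rangle}_{\xi_{j,i}^{\rm sub}} .\tag{11}$$

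The *tracking* terms see only drift that is slow enough for their layer. The *subspace* terms see faster directions that have not yet been promoted.

### B.4 Estimation Error: Tracking

**Lemma 8.** $\ \xi_j^{\rm track}\lesssim\epsilon\mathcal E+L^9\Omega+L^{31}\Lambda^{2/3}R^{1/3}$.

*Proof.* Fix an episode $S$ of layer $j$, and let $\xi_S$ be its contribution. The matrix $Q=Q_{j,j+1}$ is constant on $S$. Let $v_S$ be the variation of $\theta_t^*$ within $S$ in $\|\cdot\|_Q$, and write $r=r_j$. Lower layers do not move within $S$, and $Q$ annihilates the moves of higher layers. We distinguish two cases.

*Case 1: $|S|v_S^2\le r$.* Let $I_1,\dots,I_g$ be the batches, and let $\theta^\circ$ be the first true parameter in $S$. The vector $y_b=\bar P_{j+1}w_t-\theta^\circ$ is constant for $t\in I_b$. We have $\|y_1\|_Q^2\le L$ and $\|y_b\|_Q\le\|e_t\|+v_S$. With (5), this gives

$$\sum_b\big(|I_b|\,\|y_b\|_Q^2+\|X_{j,I_b}\|^2\big)\lesssim\mathcal E(S)+\rho L^2r.\tag{12}$$

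Put $G_b=|I_b|^{1/2}W_jX_{j,I_b}$. The update is $y_{b+1}=y_b-\epsilon G_b/\ell_b$, which we also take as the definition of $y_{g+1}$. Expanding the square,

$$\langle G_b,Qy_b\rangle=\frac{\ell_b}{2\epsilon}\big(\|y_b\|_Q^2-\|y_{b+1}\|_Q^2\big)+\frac{\epsilon}{2\ell_b}\|G_b\|_Q^2 .$$

Since $\ell_{b+1}-\ell_b\le2\epsilon^2\ell_b$, summing yields

$$\sum_b\langle G_b,Qy_b\rangle\le\frac{\ell_1L}{2\epsilon}+\epsilon\sum_{b<g}\ell_b\|y_{b+1}\|_Q^2+\frac\epsilon2\sum_b\|X_{j,I_b}\|^2\lesssim\epsilon\mathcal E(S)+L^7r .$$

The last step uses (12) and the bound $\ell_b\|y_{b+1}\|_Q^2\le2|I_b|\|y_b\|_Q^2+2\|X_{j,I_b}\|^2$ for $b<g$.

Replacing $G_b$ by $\sum_{t\in I_b}W_jm_t$ costs at most $\sum_bL\sqrt{r|I_b|}\,\|y_b\|_Q\lesssim\epsilon\mathcal E(S)+\rho L^2r/\epsilon$. Replacing $Qy_b$ by $Qe_t$ costs at most $v_S\sum_{t\in S}\|m_t\|\le\epsilon\mathcal E(S)+r/\epsilon$. Hence $\xi_S\lesssim\epsilon\mathcal E(S)+L^9r$.

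*Case 2: $|S|v_S^2>r$.* Apply Lemma 3 with $p=\lceil(|S|v_S^2/r)^{1/3}\rceil$, and refine the partition by the batches. On each of the at most $p+\rho$ pieces $I$, the vector $Q^{1/2}e_t$ stays within $v_S/p$ of a constant $f_I$. By Lemma 6, the piece contributes at most

$$3K\sqrt{r|I|}\,\|f_I\|+\frac{v_S}p\sum_{t\in I}\|m_t\|\lesssim\epsilon\mathcal E(I)+\epsilon^{-1}\big(K^2r+|I|v_S^2/p^2\big).$$

Hence $\xi_S\lesssim\epsilon\mathcal E(S)+L^{27}(r^2|S|v_S^2)^{1/3}$.

Now sum over episodes. Equation (8) bounds the sum of the terms $L^9r$. Hölder's inequality and (10) give $\sum_S(|S|v_S^2)^{1/3}\le(Tv_{j+1}^2)^{1/3}$, and Lemma 7 completes the proof. ∎

### B.5 Estimation Error: Subspaces

**Lemma 9.** $\ \xi_{j,i}^{\rm sub}\lesssim\sqrt{\mathcal E\,(L^5K^2R+L^8\Omega)}+K\sqrt{\Lambda R}$.

*Proof.* Write $A=A_{j,i}$ and $f_t=A^{1/2}e_t$. Within a batch of layer $j$, both $A$ and $A^{1/2}w_t$ are constant. By (9) and (10), the total variation of $f$ inside batches is at most $v_{i+1}$.

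Divide each batch into its maximal dyadic intervals of length at most $h_i$, called *cells*. Each batch has at most $L$ cells shorter than $h_i$. Let $\bar f_I$ be the average of $f$ on $I$. Set $c_I=\bar f_I$ for a cell, and $c_I=\bar f_I-\bar f_{\mathrm{parent}(I)}$ for a proper dyadic subinterval of a cell. Then $f=\sum_Ic_I\mathbf 1_I$, and the different scales within a cell are orthogonal. Thus

$$\xi_{j,i}^{\rm sub}=\sum_I\big\langle A^{1/2}W_j\mu_I,\ |I|^{1/2}c_I\big\rangle,\qquad\sum_I|I|\,\|c_I\|^2\le\mathcal E.\tag{13}$$

Each of these intervals lies in an episode of layer 0, so it was considered for recording at level $i$. There are three kinds.

*Recorded intervals.* We have $W_j=\bar P_{j+1}-\bar P_j$. Since $\bar P_j\preceq\bar P_{j+1}$, we also have $\bar P_jF(\bar P_{j+1},U_i)\bar P_j\preceq F(\bar P_j,U_i)$. By (9),

$$\|A^{1/2}W_j\mu_I\|^2\le2\mu_I^\top F(\bar P_{j+1},U_i)\mu_I+2\mu_I^\top F(\bar P_j,U_i)\mu_I .$$

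List all intervals recorded at level $i$ in order. Both sequences of projectors decrease, and both are dominated by $\bar P_i$.

Consider an interval recorded in round $t$. By Lemma 6, the intervals recorded in earlier rounds contribute at most $3\lambda_i\mathbf I$ after projection. At most $L$ intervals are recorded in round $t$, each with $\|\mu_I\|^2\le9\lambda_i$. So Lemma 5 applies with $\lambda=12L\lambda_i$, and

$$\sum_{I\text{ recorded}}\|A^{1/2}W_j\mu_I\|^2\lesssim L^4\lambda_i\dim U_i\le L^5K^2R .$$

*Unrecorded cells.* By (R1), these are shorter than $h_i$, so there are at most $L\rho n_j$ of them. Failure of (R2), with (5), gives $\|W_j\mu_I\|\le3L\sqrt{r_j}$. By (8), their sum of squares is $O(L^8\Omega)$. Applying Cauchy–Schwarz in (13) to these first two kinds gives the first term of the lemma.

*Unrecorded proper subintervals.* These exist only if $h_i>1$. Failure of (R3), with (6), gives

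$$|I|^{1/2}\|\mu_I\|\lesssim L^{3/2}\Big[\big(h_i(\Lambda/\lambda_i+\sqrt d)\big)^{1/2}+d^{3/4}\Big]+\sum_{t\in I}\delta_t .$$

The norm $\|c_I\|$ is at most $2$, and at most the variation of $f$ on the parent of $I$. Hence $\sum\|c_I\|\le2v_{i+1}$ over the intervals of any one length. There are at most $L$ lengths. By Lemma 7, the total contribution is

$$\lesssim L^{5/2}\big(\rho\sqrt{\Lambda R}+d^{3/4}(1+B_1)\big)\lesssim K\sqrt{\Lambda R}.\qquad∎$$

### B.6 Completing the Proof

Insert Lemmas 8 and 9 into (11). There are at most $L$ tracking terms and $L^2$ subspace terms. Using $L^2\sqrt{\mathcal Ey}\le\mathcal E/L+L^5y$, we obtain

$$\mathcal E\lesssim\mathcal E/L+L^{13}\Omega+K^4\Lambda^{2/3}R^{1/3}.$$

Since $L^{13}\Omega=L^{13}d+\mathcal E/L^5$, the terms in $\mathcal E$ can be absorbed on the left. Thus $\mathcal E\lesssim K^4\Lambda^{2/3}R^{1/3}\le\Lambda/K^2$, and so $\mathcal E<\Lambda/K$. The stopping threshold is never crossed, which proves Proposition 1.

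For Theorem 1, the bound is trivial if $K^{18}R>T$. Otherwise the grid contains some $\Lambda\in[K^{18}R,2K^{18}R]$. At each time step of round $t$, that base learner has parameter error at most $\min\{2,\|e_t\|+\delta_t\}$. Including the failure event and the leftover steps, its expected cumulative squared error is $O(q(\Lambda/K+1+B_1))=\tilde O(R)$. Lemmas 2 and 1 give the regret bound.

There are $O(\log T)$ base learners. Each evaluates polynomially many interval sums and makes at most $Jd$ promotions, so the running time is polynomial. ∎

## C Statistical Limits

Here and in Appendix D, $t$ again indexes time steps.

### C.1 Upper Bounds

Let $G=\lfloor\log_2d\rfloor$. For $0\le g\le G$, let $U^g$ be the sum of subspaces witnessing the budgets $b_1,b_2,b_4,\dots,b_{2^g}$. Put $U^{G+1}=\mathbb R^d$. With $k=2^g$, the component of the path in $U^{g+1}\cap(U^g)^\perp$ has variation at most $b_k$ and lies in a space of dimension at most $4k$.

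By Lemma 3, this component has an approximation with $p$ constant pieces and total squared error at most $Tb_k^2/p^2$. The approximation can be encoded to accuracy $1/T$ in two ways:

- Store its change times and values in $\mathbb R^d$, using $O(pd\log T)$ bits.
- Store a basis, the change times and the coordinates, using $O((dk+pk)\log T)$ bits.

Take $p=1+\lfloor(Tb_k^2/d)^{1/3}\rfloor$ in the first encoding and $p=1+\lfloor(Tb_k^2/k)^{1/3}\rfloor$ in the second. For the better choice, code length plus squared error is

$$\tilde O\Big(\min\big\{d+(d^2Tb_k^2)^{1/3},\ dk+(k^2Tb_k^2)^{1/3}\big\}\Big)=\tilde O(R_{\rm st}(b)).$$

An oracle learner need not encode the basis, and obtains $\tilde O(R_{\rm or}(b))$. Sum the components and project onto $\Theta$. Lemmas 2 and 1, applied to the finite set of encoded paths, give both upper bounds. The bound $O(T)$ is trivial.

### C.2 Lower Bounds

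In the tabular instance, write $u_t=\sqrt d\,\theta_t^*\in[-1,1]^d$. Given any policy $\hat\pi_t$, let $\hat u_{t,i}$ be $\tau\sigma^{-1}(\hat\pi_t(1|i))$ clipped to $[-1,1]$. Lemma 1 and Pinsker's inequality give

$$\mathrm{Reg}\gtrsim\frac1d\sum_t\mathbb E\|\hat u_t-u_t\|^2.\tag{14}$$

Take $m\le T$ segments of $\lfloor T/m\rfloor$ time steps and $p\le d$ groups of $\lfloor d/p\rfloor$ prompts. On each segment–group pair, set $u=\pm h$ with an independent uniform sign. Set $u=0$ on leftover prompts, and keep the path constant over leftover time. Choose

$$h^2=\tfrac14\min\{1,\ mp/T,\ b_k^2/m^2\},$$

omitting the last entry if $m=1$. The variation is at most $2h(m-1)\le b_k$, and the increments span at most $\min\{m-1,p\}$ dimensions. The path therefore belongs to $\mathcal C(b)$ if $\min\{m-1,p\}\le k$.

Changing one sign changes the law of the data by a KL divergence of at most $Th^2/(2mp)\le1/8$. By Pinsker's inequality, every guess of that sign is wrong with probability at least $3/8$. The segments and groups cover at least a quarter of all time–prompt pairs, so (14) gives average regret $\gtrsim Th^2$.

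We use three choices, capping $m$ at $T$:

| $m$ | $p$ | Lower bound |
|---|---|---|
| $1$ | $d$ | $d$ |
| $\lfloor(Tb_k^2/k)^{1/3}\rfloor$ | $k$ | $\min\{T,(k^2Tb_k^2)^{1/3}\}$ |
| $\min\{k,\lfloor(Tb_k^2/d)^{1/3}\rfloor\}$ | $d$ | $\min\{T,dk,(d^2Tb_k^2)^{1/3}\}$ |

If a formula gives $m=0$, its bound is at most $d$ and follows from the first row. In the first two rows the witnessing subspaces do not depend on the signs, so these rows also apply to oracle learners.

For NS-DPO, the weighted loss, ridge penalty and parameter projection all separate across prompts in this instance. Its output for prompt $i$ thus depends only on the comparisons for prompt $i$. Use a single group, so that $B_2=0$, and take $h^2=\frac14\min\{1,md/T,b_1^2/m^2\}$, again omitting the last entry if $m=1$. Changing a sign changes the law of the data for one prompt by a KL divergence of at most $Th^2/(2md)\le1/8$. The same argument, with $m=\lfloor(Tb_1^2/d)^{1/3}\rfloor$ clipped to $[1,T]$, completes the proof of Theorem 2. ∎

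## D Computational Limit

Suppose a polynomial-time learner violates Theorem 3. Let $k\le\sqrt d$ attain the maximum in the computational price, and put $S=Tb_k^2$. That price is $\Psi=d^{3/8}k^{1/2}S^{1/4}$.

We always have $\Psi\le d^{1/4}(d^2S)^{1/4}\le\max\{d,(d^2S)^{1/3}\}$. If $S<k^2d^{5/2}$, then also $\Psi\le dk$, and hence $\Psi\le R_{\rm st}(b)$. Since $R_{\rm st}(b)\lesssim T$, Theorem 2 rules out $\Psi\le R_{\rm st}(b)$ for all large $d$. We may therefore assume

$$S\ge k^2d^{5/2},\qquad\sup_{\mathcal C(b)}\mathrm{Reg}=o(\Psi/\log^4T).\tag{15}$$

### D.1 A Distribution of Drifting Preferences

Set

$$N=\Big\lfloor\frac{\sqrt S}{kd^{1/4}}\Big\rfloor,\quad\ell=\Big\lfloor\frac TN\Big\rfloor,\quad\alpha=\Big\lfloor\frac{\sqrt d}{\log T}\Big\rfloor,\quad\beta=\Big\lfloor\frac{\sqrt N}{\log T}\Big\rfloor,\quad h=\frac{\sqrt{d/\ell}}{\log T}.$$

By (15) and $S\le T$, for large $d$ we have $d\le N\le T$, $\ell\ge k^2d^{3/2}/2$ and $kh\le1$.

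For $m=1,\dots,k$, independently draw uniform sets $A_m\subseteq[d]$ and $H_m\subseteq[N]$ of sizes $\alpha$ and $\beta$. On the $c$-th block of $\ell$ time steps, set

$$u_t=h\sum_{m:\,c\in H_m}\mathbf 1_{A_m},$$

and keep the path constant after the last block. Its increments span at most $k$ dimensions. The variation of $\theta_t^*=u_t/\sqrt d$ is at most

$$2k\beta h\sqrt{\alpha/d}\le\frac{2\sqrt2\,kNd^{1/4}}{\sqrt T\log^2T}\le b_k .$$

The path therefore belongs to $\mathcal C(b)$. Put $\Xi=\beta\ell h^2\alpha/d=\alpha\beta/\log^2T$. Then $k\Xi$ has order $k\sqrt{dN}/\log^4T$, which is the order of $\Psi/\log^4T$.

Let $H_m^*$ consist of the blocks in $H_m$ and in no other $H_{m'}$. These sets are disjoint, and the $k$ pairs $(A_m,H_m)$ are exchangeable. By (14) and (15), the expected sum of $d^{-1}\|\hat u_t-u_t\|^2$ over the blocks in $H_1^*$ is $o(\Xi)$. Also $\mathbb E|H_1\setminus H_1^*|\le k\beta^2/N\le\beta/\log T$.

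By Markov's inequality, with probability $1-o(1)$ some time $t$ in these blocks has $\|\hat u_t-h\mathbf 1_{A_1}\|^2\le h^2\alpha/100$. For that time,

$$\hat A_t=\{i:\hat u_{t,i}>h/2\}\quad\text{satisfies}\quad|\hat A_t\,\triangle\,A_1|\le\alpha/25.\tag{16}$$

### D.2 Simulating Comparisons from a Matrix

We are given a $d\times N$ binary matrix $M$. Its planted submatrix, if any, will serve as $A_1\times H_1$. Draw the other $k-1$ pairs, and let $u^0_{ic}$ be their contribution to prompt $i$ in block $c$.

We convert each entry of $M$ into $s=\lceil\ell/d\rceil$ labels, following Ma and Wu (2015) and Hajek et al. (2015). Let

$$\mathsf P_0=\mathrm{Ber}(\sigma(u_{ic}^0))^{\otimes s},\qquad\mathsf P_1=\mathrm{Ber}(\sigma(u_{ic}^0+h))^{\otimes s}.$$

Under $\mathsf P_1$, the log-likelihood ratio is a sum of $s$ independent terms, each with range $h$ and mean at most $h^2/8$. Since $sh^2\le2/\log^2T$, Hoeffding's inequality shows that $\mathsf P_1/\mathsf P_0>3/2$ has $\mathsf P_1$-probability at most $e^{-c'\log^2T}$ for a constant $c'>0$.

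Let $\tilde{\mathsf P}_1$ be $\mathsf P_1$ conditioned on the complementary event. Then $\tilde{\mathsf P}_1\le2\mathsf P_0$ for large $d$. Draw the labels from $\tilde{\mathsf P}_1$ if $M_{ic}=1$, and from $2\mathsf P_0-\tilde{\mathsf P}_1$ otherwise. Both laws depend only on the number of ones, so they can be sampled in polynomial time with negligible error. A uniform entry produces $\mathsf P_0$, and a planted entry produces $\tilde{\mathsf P}_1$.

Now draw prompts and response pairs as in the tabular instance, for the first $N\ell$ time steps. When the responses coincide, use a fair label. Otherwise, the next unused label for $(i,c)$ says whether response 1 is preferred. The number of labels needed for $(i,c)$ is binomial with mean $\ell/(2d)$, so it exceeds $s$ with probability at most $e^{-\ell/(6d)}\le e^{-\sqrt d/12}$. If the labels run out, declare that nothing is planted.

Under the planted hypothesis, a union bound shows that the joint law of the sets and simulated data is within $o(1)$ in total variation of the law in Section D.1.

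### D.3 The Test

Run the learner on the simulated data. Declare that a submatrix is planted if, for some $t$, we have $|\hat A_t|\ge\alpha/2$ and at least $\beta$ columns of $M$ each contain at least $0.9|\hat A_t|$ ones in the rows $\hat A_t$.

Under the planted hypothesis, (16) shows that all columns in $H_1$ qualify at some time, with probability $1-o(1)$. Under the null hypothesis, Hoeffding's inequality and a union bound over all row and column sets bound the acceptance probability by

$$\sum_{a\ge\alpha/2}d^aN^\beta e^{-0.32\,a\beta}=o(1),$$

because $\alpha$ and $\beta$ both grow faster than $\log T$. The test runs in polynomial time, while $\alpha=o(\sqrt d)$ and $\beta=o(\sqrt N)$. This contradicts BPC and proves Theorem 3. ∎
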